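# The Minimax Regret of Budget-Constrained Bandit Path Planning on Every Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning to play a repeated Colonel Blotto game is an instance of bandit path planning: in each round the learner picks a path in a directed acyclic graph and sees only its total reward. The best known general regret bounds for this problem are tight for certain worst-case graphs and polynomially loose for others. We determine the minimax regret against adaptive adversaries for every graph and every horizon $T$, up to universal constants. It equals $\min\{T,\Phi^*\sqrt T\}$, where $\Phi^*$ is the maximum of $\sum_e\sqrt{x_e}-\sum_v\sqrt{x_v}$ over unit flows $x$, and $x_v$ is the flow leaving vertex $v$. This function is concave, so the rate can be computed efficiently. A total budget enters as one linear constraint on the flow. Used as a regularizer, the same function gives a polynomial-time algorithm that attains the rate up to a lower-order term, and with high probability up to a further logarithmic factor. We also extend the characterization, within the square root of a logarithm, to all totally unimodular and all downward-closed action sets.

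**Keywords:** Colonel Blotto game · combinatorial bandits · minimax regret · online learning · path planning

## 1 Introduction

In the Colonel Blotto game (CBG), which goes back to Borel [Bor21], two players divide their troops among battlefields, and each battlefield goes to the larger force. A player who repeats the game against an unknown opponent has to learn from the outcomes. An allocation can be written as a path whose vertices record how many troops have been spent so far. Learning in the CBG then becomes a path planning problem with bandit feedback [VLS19, LE21].

Other applications lead to the same problem on other graphs. A router picks a route and measures only the end-to-end delay. A firm fixes a contingent plan for a campaign and sees only the final revenue. In each case the graph is given, and one wants to know how much regret is unavoidable on that graph.

Existing theory answers a coarser question. On a graph with $E$ edges and $S$ paths, regret $O(\sqrt{ET\ln S})$ is achievable, and some graphs of this size require nearly that much. The numbers $E$ and $S$ do not determine the difficulty, however. On the complete acyclic graph with $V$ vertices, the general bound is of order $V^{3/2}\sqrt T$, while we will see that $V\sqrt{T\ln V}$ suffices. In this paper we identify the graph parameter that determines the regret.

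### 1.1 Related Work

Bandit path planning was introduced in [AK04] and placed in the framework of combinatorial bandits in [CL12]. The bound $O(\sqrt{ET\ln S})$ was proved in expectation in [BCK12] and with high probability in [ZL22]. The path formulation was used for learning in the CBG in [VLS19]. Leon and Etesami [LE21] added a total budget and obtained regret of order $T^{2/3}$ against a stochastic opponent. They proposed better bounds and strategic opponents as directions for further work.

The closest work is that of Maiti et al. [MFJ+25]. They attain $\tilde O(\sqrt{ET\ln S})$ efficiently and with high probability against adaptive adversaries, and they construct graphs on which this is nearly optimal. We use their reward estimator, in the form given by Ito et al. [IJL+25]. Both papers regularize with sums of square roots, following [AB09]. The function we use subtracts the vertex terms from the edge terms, and this makes it tight on every graph.

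Earlier lower bounds concern particular families, such as multi-task bandits, $m$-sets, rankings and specially built graphs [CHK17, IHS+19, MFJ+25, BCC26]. Under full information, the rate for each game tree was recently determined in [SFR+26]. We know of no earlier characterization for every graph under bandit feedback.

Our upper bounds use minimax duality and the information ratio [RV16, BDKP15, LS19]. Coordinate entropies appear in [BS20], and a chained information ratio in [GROS24]. Our lower bound uses two devices found in the $m$-set construction of [BCC26]: a bounded noise model, and a bonus that is switched off once the learner has used it often.

### 1.2 Contributions and Organization

Theorem 1 gives the minimax regret of every graph at every horizon. Theorem 2 gives an efficient algorithm. Theorem 3 extends the characterization beyond graphs.

Section 2 defines the model, and Section 3 collects two reductions and the estimator. Section 4 states the results, Section 5 evaluates them on examples, and Section 6 concludes. The longer proofs are in the appendices.

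**Notation:** We write $[k]=\{1,\dots,k\}$ and use $\mathbb 1\{\cdot\}$ for indicators. Constants hidden by $O$, $\Omega$ and $\Theta$ are universal unless stated otherwise.

## 2 Problem Formulation

Let $\mathcal E$ be a set of $E$ coordinates, and let $\mathcal S\subseteq\{0,1\}^{\mathcal E}$ be a set of $S\ge2$ actions. In round $t\in[T]$, the adversary chooses an affine function $r_t$ with values in $[0,1]$ on $\mathcal S$. The adversary is *adaptive*: it may use the learner's earlier actions and its own randomness. The learner simultaneously chooses $u_t\in\mathcal S$ and then observes only $r_t(u_t)$.

Action $u$ consumes $w^\top u$ units of a total budget $B>0$, where $w\ge0$ is known. As in [LE21], consumption in a single round is capped.

**Assumption 1.** There is an idle action $u^0\in\mathcal S$ with $w^\top u^0=0$. For some $c\ge1$, all $u\in\mathcal S$ satisfy $w^\top u\le cB/T$.

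If an action would overdraw the budget, it and all later actions are replaced by $u^0$. The problem without a budget is the case $w=0$, $c=1$.

The benchmark is the best mixed strategy that meets the budget in expectation. Define
$$\mathcal X=\{x\in\operatorname{conv}\mathcal S: w^\top x\le B/T\},\qquad R(T,y)=\sum_{t=1}^T\big(r_t(y)-r_t(u_t)\big).$$
The *realized regret* is $R(T)=\max_{y\in\mathcal X}R(T,y)$. The *minimax regret* is
$$R^*(T)=\inf_{\text{learners}}\ \sup_{\text{adversaries}}\ \max_{y\in\mathcal X}\ \mathbb E\,R(T,y).$$

In *path planning*, $\mathcal E$ is the edge set of a directed acyclic graph with $V$ vertices, source $s$ and destination $d$. Parallel edges are allowed, and every vertex and edge lies on an $s,d$-path. The actions are these paths, so $\operatorname{conv}\mathcal S$ is the set of unit flows. We let $D$ be the largest number of edges on a path.

## 3 Preliminaries

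### 3.1 Budget Constraint and Bayesian Reduction

It is enough to respect the budget in expectation in each round.

**Lemma 1.** *Suppose that a learner ignores the budget and draws each $u_t$ with conditional mean $x_t\in\mathcal X$. Let $\tau$ be the first round that overdraws the budget, or $T+1$ if there is none. Given an adversary $\mathcal A$, let $\mathcal A'$ copy $\mathcal A$ through round $\tau$ and pay zero afterwards.*

*For every $y$, the regret against $\mathcal A$ with the budget enforced exceeds the regret against $\mathcal A'$ without it by at most $T+2-\tau$. This quantity has mean at most $2+\sqrt{cT}$, and it is $O(\sqrt{cT\ln(2/\delta)})$ with probability at least $1-\delta$.*

*Proof.* The two runs agree before round $\tau$, which gives the first claim. The martingale $M_t=(T/B)\sum_{i\le t}w^\top(u_i-x_i)$ has increments and conditional variances bounded by $c$. If $\tau\le T$, then $T-\tau<M_\tau$. Now use $\mathbb EM_{\tau\wedge T}^2\le cT$ for the mean. For the tail, use Bernstein's inequality for martingales together with $T-\tau\le T$. ∎

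A *one-bit learner* draws a bit $o_t$ with mean $(2+r_t(u_t))/5$ after each round, and it remembers only the pairs $(u_t,o_t)$.

**Lemma 2.** *Suppose that for every finitely supported prior on pairs $(y,\mathcal A)$ with $y\in\mathcal X$, some one-bit learner with conditional means in $\mathcal X$ has $\mathbb ER(T,y)\le K$ when the budget is ignored. Then $R^*(T)\le K+2+\sqrt{cT}$.*

*Proof.* There are finitely many deterministic one-bit learners, and regret is bounded. By the minimax theorem, it suffices to bound the budgeted regret under each finitely supported prior. Apply the hypothesis to the induced prior on $(y,\mathcal A')$, and then apply Lemma 1. ∎

### 3.2 Path Sampling and Reward Estimation

For a vector $x\in\mathbb R^{\mathcal E}$ and a vertex $v\ne d$, put $x_v=\sum_{e\in\mathrm{out}(v)}x_e$. Let $\mathcal C$ be the space of *circulations*, the signed edge vectors that are conserved at every vertex, including $s$ and $d$.

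Let $x>0$ be a unit flow. For $e\in\mathrm{out}(v)$, put $\pi_e=x_e/x_v$. The walk from $s$ with these transition probabilities has law $p_x(u)=\prod_{e\in u}\pi_e$ and mean $x$. For $u\sim p_x$ and $e\in\mathrm{out}(v)$, define
$$\zeta_e=u_e-\pi_eu_v,\qquad g_e=\zeta_e/x_e,\qquad \nu_e=\mathbb E\zeta_e^2=x_e(1-\pi_e).$$

**Lemma 3** ([MFJ+25, IJL+25]). *We have $\mathbb Eg=0$ and $g^\top x=0$. For affine $r$ and $z\in\mathcal C$,*
$$\mathbb E[r(u)\,g^\top z]=r(x+z)-r(x).$$

*Proof.* The first two identities follow from the definition. For the third, differentiate $\sum_up_{x+\lambda z}(u)r(u)=r(x+\lambda z)$ at $\lambda=0$. The derivative of $\ln p_{x+\lambda z}(u)$ there is $g^\top z$. ∎

## 4 Main Results

### 4.1 Minimax Regret of Path Planning

For a unit flow $x$, define
$$\Phi(x)=\sum_{e\in\mathcal E}\sqrt{x_e}-\sum_{v\ne d}\sqrt{x_v},\qquad \Phi^*=\max_{x\in\mathcal X}\Phi(x).$$

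**Theorem 1.** *There are universal constants $C_1,C_2>0$ such that, for every graph, budget and horizon,*
$$C_1\min\{T/c,\ \Phi^*\sqrt T\}\ \le\ R^*(T)\ \le\ C_2(\Phi^*+\sqrt c)\sqrt T.$$
*Without a budget, $R^*(T)=\Theta(\min\{T,\Phi^*\sqrt T\})$. The same holds with a budget, with constants depending only on $c$.*

The proof is in Appendix B. To interpret $\Phi$, choose at each $v\ne d$ one outgoing edge $h(v)$ of largest flow and call it *heavy*. The heavy edges form a spanning tree. The other edges are *light*, and we denote their set by $\mathcal L(x)$.

**Lemma 4.** *Each term $\Phi_v(x)=\sum_{e\in\mathrm{out}(v)}\sqrt{x_e}-\sqrt{x_v}$ is concave and nonnegative. For every spanning tree $\mathcal T$ of the underlying undirected graph,*
$$\frac14\sum_{e\in\mathcal L(x)}\sqrt{x_e}\ \le\ \Phi(x)\ \le\ \sum_{e\notin\mathcal T}\sqrt{x_e}.\tag{1}$$
*Moreover, $\Phi^*\le\sqrt{(E-V+1)\log_2S}$.*

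*Proof.* By Cauchy–Schwarz, $\Phi_v(x)$ is the minimum of $\sum_{e\in\mathrm{out}(v)}(1-\sqrt{p_e})\sqrt{x_e}$ over probability vectors $p$, attained at $p=\pi$. This proves concavity and nonnegativity. It also proves the left inequality, since light edges have $\pi_e\le1/2$.

For the right inequality, root $\mathcal T$ at $d$ and match each $v\ne d$ with its parent edge $e$. This edge is incident to $v$, so $x_e\le x_v$.

Finally, the entropy of $p_x$ gives $\log_2S\ge\sum_ex_e\log_2(1/\pi_e)\ge\sum_{e\in\mathcal L(x)}x_e$. Apply (1) to the heavy tree and use Cauchy–Schwarz. ∎

Thus $\Phi^*$ is the value of a concave program, and Theorem 1 recovers the bound $O(\sqrt{ET\ln S})$.

The subtraction in $\Phi$ removes almost all curvature at vertices where the walk is nearly deterministic. The key step in the upper bound is that flow conservation restores it. On circulations, $\Phi$ is as curved as each single term $\sqrt{x_e}$, up to a constant (Lemma 6). The lower bound plants independent signals on edges outside a suitable spanning tree and builds one flow that profits from many of them at once.

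### 4.2 Efficient Algorithm with High-Probability Regret Bound

Algorithm 1 follows the leader with regularizer $\Phi$. A logarithmic barrier keeps its steps small, as in [BCL18, IJL+25]. An optimistic bonus, in the spirit of [ACFS02], controls the realized regret.

> **Algorithm 1**
>
> **Input:** the graph, $w$, $B$, $T$, $c$, and $\beta\ge0$.
>
> **Initialization:** $\Lambda=20(1+\beta)\sqrt D$, $\ W_{0,e}=1$, and $\mathcal X_0=\{x\in\mathcal X: x_e\ge1/(cET)\ \forall e\}$.
>
> For $t=1,\dots,T$:
>
> 1. Let $x_t$ maximize, over $\mathcal X_0$, the function $F_t(x)=\sum_{i<t}(\hat l_i+b_i)^\top x+\sqrt T\,\Phi(x)+\Lambda\sum_e\ln x_e$.
> 2. Draw $u_t\sim p_{x_t}$. If it is unaffordable, play $u^0$ from now on.
> 3. Play $u_t$, compute $\zeta_t,g_t,\nu_t$ as in Section 3.2, and set $\hat l_t=r_t(u_t)g_t$.
> 4. Set $W_{t,e}=W_{t-1,e}+(\zeta_{t,e}^2+\nu_{t,e})/x_{t,e}^2$ and $b_{t,e}=\beta(\sqrt{W_{t,e}}-\sqrt{W_{t-1,e}})$.

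Each round requires one concave program with $E$ variables and $O(E)$ linear constraints. As is customary, we count its solution as a polynomial-time step.

**Theorem 2.** *Fix any adaptive adversary. With $\beta=0$, Algorithm 1 satisfies*
$$\max_{y\in\mathcal X}\mathbb ER(T,y)=O\big((\Phi^*+\sqrt c)\sqrt T+E\sqrt D\ln(2cET)\big).$$
*Let $\delta\in(0,1)$ and $L=\ln(2cET/\delta)$. With $\beta=\sqrt{5L}$, it satisfies, with probability at least $1-O(\delta)$,*
$$R(T)=O\big(\Phi^*L\sqrt T+\sqrt{cTL}+E\sqrt D\,L^{3/2}\big).$$

The proof is in Appendix C.

### 4.3 General Combinatorial Action Sets

By (1), $\Phi$ is comparable to a sum over the edges outside a spanning tree, and these edges determine the flow. For a general action set, call $J\subseteq\mathcal E$ *determining* if restriction to $J$ is injective on the affine hull of $\mathcal S$. Define
$$\Psi(x)=\min_{J\text{ determining}}\ \sum_{e\in J}\sqrt{x_e(1-x_e)},\qquad \Psi^*=\max_{x\in\mathcal X}\Psi(x).$$
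The function $\Psi$ is concave, since it is a minimum of concave functions.

**Theorem 3.** *Every $\mathcal S\subseteq\{0,1\}^{\mathcal E}$ satisfies*
$$R^*(T)=O\big((\Psi^*\sqrt{\ln(2E)}+\sqrt c)\sqrt T\big).$$
*Conversely, $R^*(T)=\Omega(\Psi^*\sqrt T)$ for all $T\ge cE^3$ in each of the following cases:*

1. *$\mathcal S$ is downward closed;*
2. *$\mathcal S=\{u\in\{0,1\}^{\mathcal E}:Au=b\}$ for a totally unimodular matrix $A$.*

The first class contains all packing problems, including matchings, knapsacks and independent sets. The second contains integral flows with unit capacities and the perfect matchings of any bipartite graph. The proof is in Appendix D. We do not claim an efficient algorithm in this generality.

## 5 Examples

**Series-parallel graphs.** Without a budget, a single edge has $\Phi^*=0$, and series composition adds the values $\Phi_i^*$. In a parallel composition, sending flow $p_i$ through part $i$ contributes at best $\sqrt{p_i}(1+\Phi_i^*)$ to $1+\Phi$. Hence
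$$(1+\Phi^*)^2=\sum_i(1+\Phi_i^*)^2.$$
This gives $\sqrt K-1$ for $K$ arms and $\sum_i(\sqrt{K_i}-1)$ for multi-task bandits. It also gives the rate for every tree-form decision problem in which only the payoff is observed: decision points compose in parallel, and observation points compose in series.

**Complete acyclic graph.** Let $f_k$ be the total flow on the edges $(i,i+k)$, so that $\sum_kkf_k\le V$. Applying (1) to the tree of edges $(i,i+1)$ gives $\Phi\le\sum_{k\ge2}\sqrt{Vf_k}\le V\sqrt{\ln V}$. In comparison, $\sqrt{E\ln S}=\Theta(V^{3/2})$.

**Colonel Blotto graph.** The graph $H_{m,n}$ of [LE21] encodes the allocations of at most $m=cB/T$ troops to $n$ battlefields. Its vertices are $s=(0,0)$, the pairs $(i,j)$ with $i\in[n]$ and $0\le j\le m$, and $d$. An edge from $(i-1,j)$ to $(i,j+k)$ consumes $k\ge0$ troops. Each $(n,j)$ is joined to $d$ at no cost.

**Corollary 1.** *For fixed $c$ and all $m\ge4$ and $n\ge2$, budget-constrained path planning on $H_{m,n}$ has*
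$$R^*(T)=\Theta\Big(\min\big\{T,\ m\sqrt{nT\ln\min\{m,n\}}\big\}\Big).$$

*Proof.* Mixing with $u^0$ shows that the budget changes $\Phi^*$ by a factor of at most $c$, so we ignore it. Put $\alpha=m/n$ and $\ell=\sum_{k=1}^m1/(k+\alpha)$. Comparison with an integral gives $\ell=\Theta(\ln\min\{m,n\})$ and $\ell\ge\ln2$.

The edges of zero consumption form a spanning tree. At most $nm$ edges have a given consumption $k\ge1$, and their total flows $f_k$ satisfy $\sum_k(k+\alpha)f_k\le2m$. By (1) and Cauchy–Schwarz, $\Phi\le\sum_k\sqrt{nmf_k}\le m\sqrt{2n\ell}$.

For the converse, send a uniform number in $\{0,\dots,\lfloor m/2\rfloor\}$ to the first battlefield. At each later battlefield, independently propose an integer $k\in[1,m/4]$ with probability $p_k=\alpha/(8\ell(k+\alpha)^2)$, and propose zero otherwise. Replace unaffordable proposals by zero. Then $\sum_kp_k<1/2$ and $\sum_kkp_k\le\alpha/8$.

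With probability at least $1/2$, the proposals total at most $m/4$. Each vertex in layers $1,\dots,n$ is visited jointly with this event with probability at most $2/m$. The resulting flow therefore has $\sum_{j\le3m/4}\sqrt{x_{(i,j)}}\ge\sqrt{m/8}$ in each of these layers. At these vertices, all positive proposals are affordable and light. By (1),
$$4\Phi\ge(n-1)\sqrt{m/8}\sum_{k\le m/4}\sqrt{p_k}=\Omega(m\sqrt{n\ell}).\qquad∎$$

The bound $\sqrt{ET\ln S}$ is at least of order $m\sqrt{nT\min\{m,n\}}$ on this graph. The lower bound in Corollary 1 allows arbitrary edge rewards, so a battlefield's reward may depend on the troops already spent. If it depends only on the troops sent there, one can use a coordinate for each battlefield and each positive troop count. That action set is downward closed, and Theorem 3 applies.

## 6 Conclusion

One concave function of the flow determines the minimax regret of bandit path planning on every acyclic graph, and it also serves as the regularizer of an efficient algorithm. A related formula covers totally unimodular and downward-closed action sets.

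Two questions remain. Our lower bounds use adaptive adversaries, and we do not know the rate of each graph against a stochastic one. We also do not know whether the factor $\sqrt{\ln(2E)}$ in Theorem 3 can be removed.

## References

- [AB09] J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
- [ACFS02] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- [AK04] B. Awerbuch, R. Kleinberg. Adaptive routing with end-to-end feedback. STOC, 2004.
- [BCC26] F. Bacchiocchi, T. Cesari, R. Colomboni. An efficient minimax-optimal algorithm for adversarial $m$-set bandits. arXiv:2608.12231.
- [BCK12] S. Bubeck, N. Cesa-Bianchi, S. Kakade. Towards minimax policies for online linear optimization with bandit feedback. COLT, 2012.
- [BCL18] S. Bubeck, M. Cohen, Y. Li. Sparsity, variance and curvature in multi-armed bandits. ALT, 2018.
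- [BDKP15] S. Bubeck, O. Dekel, T. Koren, Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. COLT, 2015.
- [Bor21] É. Borel. La théorie du jeu et les équations intégrales à noyau symétrique. C. R. Acad. Sci., 1921.
- [BS20] S. Bubeck, M. Sellke. First-order Bayesian regret analysis of Thompson sampling. ALT, 2020.
- [BT08] B. Bercu, A. Touati. Exponential inequalities for self-normalized martingales with applications. Ann. Appl. Probab., 2008.
- [CHK17] A. Cohen, T. Hazan, T. Koren. Tight bounds for bandit combinatorial optimization. COLT, 2017.
- [CL12] N. Cesa-Bianchi, G. Lugosi. Combinatorial bandits. J. Comput. Syst. Sci., 2012.
- [GROS24] A. Gouverneur, B. Rodríguez-Gálvez, T. Oechtering, M. Skoglund. Chained information-theoretic bounds and tight regret rate for linear bandit problems. arXiv:2403.03361.
- [IHS+19] S. Ito et al. Improved regret bounds for bandit combinatorial optimization. NeurIPS, 2019.
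- [IJL+25] S. Ito, K. Jamieson, H. Luo, A. Maiti, T. Tsuchiya. Adapting to stochastic and adversarial losses in episodic MDPs with aggregate bandit feedback. NeurIPS, 2025.
- [LE21] V. Leon, S. R. Etesami. Online learning in budget-constrained dynamic Colonel Blotto games. arXiv:2103.12833.
- [LS19] T. Lattimore, C. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. COLT, 2019.
- [MFJ+25] A. Maiti, Z. Fan, K. Jamieson, L. Ratliff, G. Farina. Efficient near-optimal algorithm for online shortest paths in directed acyclic graphs with bandit feedback against adaptive adversaries. arXiv:2504.00461.
- [PKL04] V. de la Peña, M. Klass, T. L. Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. Ann. Probab., 2004.
- [RV16] D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. JMLR, 2016.
- [SB14] S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning.* Cambridge, 2014.
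- [Sch86] A. Schrijver. *Theory of Linear and Integer Programming.* Wiley, 1986.
- [SFR+26] A. Soleymani, Z. Fan, L. Ratliff, P. Jaillet, G. Farina. Tropical Gaussian anticoncentration: optimal instance-dependent bounds for online learning in extensive-form games. arXiv:2611.11877.
- [VLS19] D. Q. Vu, P. Loiseau, A. Silva. Combinatorial bandits for sequential learning in Colonel Blotto games. CDC, 2019.
- [ZL22] J. Zimmert, T. Lattimore. Return of the bias: almost minimax optimal high probability bounds for adversarial linear bandits. COLT, 2022.

## Appendix A. Existing Results and Concentration Inequalities

We use the following facts about total unimodularity [Sch86, Chapter 19].

- Incidence matrices of directed graphs are totally unimodular.
- If $A$ is totally unimodular, so is the matrix of coefficients of its columns in any column basis.
- Any set of columns of such a matrix can be signed so that their sum has entries in $\{0,\pm1\}$ (Ghouila-Houri).
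- For such a matrix and integral $b$, the polytope $\{x\in[0,1]^{\mathcal E}:Ax=b\}$ has integral vertices (Hoffman–Kruskal).

We also use the contraction principle [SB14, Lemma 26.9]. For a finite $Z\subset\mathbb R^k$ and independent uniform signs $\xi_i$,
$$\mathbb E\max_{z\in Z}\sum_i\xi_i|z_i|\le\mathbb E\max_{z\in Z}\sum_i\xi_iz_i.\tag{2}$$

**Lemma 5.** *Let $X_1,\dots,X_T$ be bounded and adapted, and let $\mathbb E_t$ denote expectation given the past. Each of the following holds with probability at least $1-\delta$.*

*(a) If $X_t\in[0,1]$, then $\sum_tX_t\le2\sum_t\mathbb E_tX_t+\ln(1/\delta)$.*

*(b) If $W\ge1+\sum_t(X_t^2+\mathbb E_tX_t^2)$, then $M=\sum_t(\mathbb E_tX_t-X_t)$ satisfies $M^2\le W\ln(W/\delta^2)$.*

*Proof.* Part (a) follows from $e^a\le1+2a$ on $[0,1]$ and Markov's inequality. Part (b) follows [BT08, PKL04]. The inequality $e^{a-a^2/2}\le1+a+a^2/2$ holds for all real $a$. With $a=-\lambda X_t$, it gives $\mathbb E\exp(\lambda M-\lambda^2(W-1)/2)\le1$. Averaging over a standard normal $\lambda$ yields $\mathbb E[W^{-1/2}e^{M^2/(2W)}]\le1$. Apply Markov's inequality. ∎

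## Appendix B. Proof of Theorem 1

### B.1 Curvature and Variance

For a unit flow $x>0$ and $z\in\mathcal C$, put
$$N_x(z)=\sum_e(1-\pi_e)\,z_e^2\,x_e^{-3/2}.$$

**Lemma 6.** *(a) Every edge satisfies $z_e^2x_e^{-3/2}\le3N_x(z)$.*

*(b) If $|z_e|\le x_e/2$ for all $e$, then $\Phi(x+z)\le\Phi(x)+\nabla\Phi(x)^\top z-N_x(z)/100$.*

*Proof.* For an edge or a vertex $a\neq d$, put $\rho_a=z_a/x_a$ and $q_a=\sqrt{x_a}\,\rho_a^2$. Then $\rho_v$ is the mean of $(\rho_e)_{e\in\mathrm{out}(v)}$ under $\pi$. Let $\operatorname{Var}_v(\rho)$ be the corresponding variance. Expanding it gives
$$Q_v:=\sum_{e\in\mathrm{out}(v)}q_e-q_v=\sum_{e\in\mathrm{out}(v)}(1-\sqrt{\pi_e})\,q_e+\sqrt{x_v}\operatorname{Var}_v(\rho)\ \ge0.\tag{3}$$
The variance satisfies
$$\operatorname{Var}_v(\rho)=\sum_{e<f}\pi_e\pi_f(\rho_e-\rho_f)^2\le2\sum_e\pi_e(1-\pi_e)\rho_e^2.$$
Also $\sqrt{x_v}\,\pi_e\le\sqrt{x_e}$ and $(1-\pi_e)/2\le1-\sqrt{\pi_e}\le1-\pi_e$. Hence $Q=\sum_vQ_v$ satisfies
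$$N_x(z)/2\le Q\le3N_x(z).\tag{4}$$

For (a), let $\mathcal U$ be the initial segment of a topological order that ends at the tail of $e$. Every edge entering a vertex of $\mathcal U$ starts in $\mathcal U$, and $q_s=0$. Therefore
$$Q\ge\sum_{v\in\mathcal U}Q_v=\sum_{f\text{ leaving }\mathcal U}q_f+\sum_{v\in\mathcal U\setminus\{s\}}\Big(\sum_{f\in\mathrm{in}(v)}q_f-q_v\Big).$$
Both $x$ and $z$ are conserved at these vertices $v$. So (3) also applies to the incoming edges, with probabilities $x_f/x_v$, and each bracket is nonnegative. Thus $q_e\le Q\le3N_x(z)$.

For (b), the second derivative of $\Phi$ in direction $z$ is $-Q/4$. At any $x'$ between $x$ and $x+z$, each factor $1-\pi_e$ is at least a third of its value at $x$, and $x'_e\le3x_e/2$. Hence $N_{x'}(z)\ge N_x(z)/6$. By Taylor's theorem and (4), the remainder is at most $-N_x(z)/96$. ∎

By (a), $N_x$ is positive definite on $\mathcal C$. Define $\|g\|_x=\max\{g^\top z:z\in\mathcal C,\ N_x(z)\le1\}$.

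**Lemma 7.** *For $u\sim p_x$, we have $\mathbb E\|g\|_x^2\le48\,\Phi(x)$.*

*Proof.* The quantity $g^\top z$ is the sum of $\rho_e-\rho_v$ over the edges $e\in\mathrm{out}(v)$ that the walk takes. Listed by vertex in topological order, these terms are martingale differences. Writing $v$ for the tail of $e$, we get
$$\mathbb E(g^\top z)^2=\sum_vx_v\operatorname{Var}_v(\rho)\le\sum_{e\in\mathcal L(x)}x_e(\rho_e-\rho_{h(v)})^2.$$
Sum this inequality over an $N_x$-orthonormal basis $(z^i)$ of $\mathcal C$. The left side becomes $\mathbb E\|g\|_x^2$. Lemma 6(a) gives, for every edge,
$$\sum_i(\rho_e^i)^2=\max_{N_x(z)\le1}\rho_e^2\le3/\sqrt{x_e}.$$
Since $x_{h(v)}\ge x_e$, the right side becomes at most $12\sum_{e\in\mathcal L(x)}\sqrt{x_e}$. Now use (1). ∎

### B.2 Upper Bound

Fix a prior as in Lemma 2, and let $\mathbb E_t$ condition on $(u_i,o_i)_{i<t}$. The learner sets $x_t=\mathbb E_ty\in\mathcal X$ and draws $u_t\sim p_{x_t}$. By passing to the subgraph that supports $x_1$, we may assume $x_1>0$.

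Each value of $o_t$ has conditional probability in $[2/5,3/5]$. Bayes' rule therefore gives $\frac23x_t\le x_{t+1}\le\frac32x_t$. Since $(x_t)$ is a martingale, Lemma 6(b) yields
$$\mathbb E_tN_{x_t}(x_{t+1}-x_t)\le100\big(\Phi(x_t)-\mathbb E_t\Phi(x_{t+1})\big).$$
Given the history, $u_t$ is independent of $(y,r_t)$. Using Lemma 3, the tower rule, Cauchy–Schwarz and Lemma 7, we get
$$\begin{aligned}\mathbb E_t[r_t(y)-r_t(u_t)]&=\mathbb E_t[r_t(u_t)\,g_t^\top(y-x_t)]\\&=5\,\mathbb E_t[o_t\,g_t^\top(y-x_t)]\\&=5\,\mathbb E_t[o_t\,g_t^\top(x_{t+1}-x_t)]\\&\le350\sqrt{\Phi^*\big(\Phi(x_t)-\mathbb E_t\Phi(x_{t+1})\big)}.\end{aligned}$$
Summing with Cauchy–Schwarz and telescoping gives $\mathbb ER(T,y)\le350\,\Phi^*\sqrt T$. Lemma 2 completes the upper bound.

### B.3 Planting Independent Signals

The next lemma holds for any action set. Throughout, $\xi$ is a vector of independent uniform signs.

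**Lemma 8.** *Let $J\subseteq\mathcal E$ and $\kappa\in(0,1]$. For $e\in J$, let $a_e>0$, and let $\chi_e(u)$ be either $u_e$ or $1-u_e$. Suppose that $\sum_{e\in J}\chi_e(u)/\sqrt{a_e}\le M$ on $\mathcal S$. Suppose also that there are points $y^\xi\in\mathcal X$, for $\xi\in\{\pm1\}^J$, with*
$$\chi_e(y^\xi)\le2a_e\quad(e\in J),\qquad \mathbb E\sum_{e\in J}\frac{\xi_e\chi_e(y^\xi)}{\sqrt{a_e}}\ge\kappa\sum_{e\in J}\sqrt{a_e}.$$
*Then $R^*(T)\ge C_\kappa\min\{\sqrt T,T/M\}\sum_{e\in J}\sqrt{a_e}$, where $C_\kappa>0$ depends only on $\kappa$.*

*Proof.* Set
$$\mu=\frac\kappa4,\qquad \varepsilon=\min\Big\{\frac1{4M},\frac{\mu^{5/2}}{42\sqrt T}\Big\},\qquad \omega_e=\frac{\varepsilon}{\sqrt{a_e}},\qquad k_e=\frac{2a_eT}\mu.$$
Let $K_{t,e}=\sum_{i\le t}\chi_e(u_i)$ count the uses of $e$, and put $K_e=K_{T,e}$. With independent $U_t$ uniform on $[0,1]$, the adversary indexed by $\xi$ plays
$$r_t(u)=U_t+U_t(1-U_t)\theta_t(u),\qquad \theta_t(u)=\sum_{e\in J}\omega_e\big(\xi_e\mathbb 1\{K_{t-1,e}<k_e\}-\mu\big)\chi_e(u).$$
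The signal on $e$ disappears after $\lceil k_e\rceil$ uses, while the toll $\mu\omega_e$ is always charged. Since $|\theta_t|\le1/2$ on $\mathcal S$, the rewards lie in $[0,1]$. Moreover,
$$\mathbb ER(T,y^\xi)=\frac16\,\mathbb E\sum_t\big(\theta_t(y^\xi)-\theta_t(u_t)\big).$$

The signal on $e$ is off for at most $T\,\mathbb 1\{K_e\ge k_e\}\le TK_e/k_e$ rounds. This costs the comparator at most $2a_e\omega_eTK_e/k_e=\mu\omega_eK_e$, which is exactly the toll paid by the learner. Consequently,
$$\sum_t\big(\theta_t(y^\xi)-\theta_t(u_t)\big)\ge\sum_{e\in J}\omega_e\Big(T\xi_e\chi_e(y^\xi)-2\mu a_eT-\xi_e\min\{K_e,\lceil k_e\rceil\}\Big).\tag{5}$$

It remains to bound the last term. For $|\theta|\le1/2$, the variable $U+\theta U(1-U)$ has density
$$f_\theta(r)=\big((1+\theta)^2-4\theta r\big)^{-1/2}\in[2/3,2]$$
on $[0,1]$, and $|\partial_\theta f_\theta|\le12$. Bounding relative entropy by the chi-square divergence gives $\mathrm{KL}(f_\theta,f_{\theta'})\le216(\theta-\theta')^2$.

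Fix all signs except $\xi_e$, and let $P_\pm$ be the two laws of the learner's history. Their observation laws differ only in the first $\lceil k_e\rceil$ uses of $e$. In particular, $P_+(K_e\ge1)=P_-(K_e\ge1)$, so
$$\mathbb E\big[\xi_e\min\{K_e,\lceil k_e\rceil\}\big]=\frac12\sum_{j=2}^{\lceil k_e\rceil}\big(P_+(K_e\ge j)-P_-(K_e\ge j)\big).$$
This vanishes if $k_e\le1$. Otherwise the chain rule gives
$$\mathrm{KL}(P_+,P_-)\le2k_e\cdot216(2\omega_e)^2=3456\,\varepsilon^2T/\mu.$$
By Pinsker's inequality, the expectation is then at most $21k_e\varepsilon\sqrt{T/\mu}\le\mu a_eT$.

The mean of (5) is therefore at least $(\kappa-3\mu)\varepsilon T\sum_{e\in J}\sqrt{a_e}$. Some fixed $\xi$ does at least as well as the average. ∎

Total unimodularity supplies the comparators.

**Lemma 9.** *Let $A$ be totally unimodular with column basis $I$. Let $J\subseteq\mathcal E\setminus I$, $a\in\mathbb R_{>0}^{\mathcal E}$ and $\lambda\ge1$. Suppose that each column $e\in J$ lies in the span of the columns $f\in I$ with $\lambda a_f\ge a_e$. Then there are $z^\xi\in\ker A$, for $\xi\in\{\pm1\}^J$, with $|z^\xi_f|\le a_f$ for all $f\in\mathcal E$ and*
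$$\mathbb E\sum_{e\in J}\frac{\xi_ez_e^\xi}{\sqrt{a_e}}\ge\frac1{8\lambda}\sum_{e\in J}\sqrt{a_e}.$$

*Proof.* For each integer power of two $\sigma$, let $J_\sigma=\{e\in J:\sigma\le a_e<2\sigma\}$. Apply Ghouila-Houri's theorem to the coefficients in the basis $I$. For every subset of $J_\sigma$, it gives a vector in $\ker A\cap\{0,\pm1\}^{\mathcal E}$ whose support outside $I$ is exactly that subset. By hypothesis, this vector vanishes wherever $\lambda a_f<\sigma$.

Among these vectors, let $z^{\sigma,\xi}$ maximize $\sum_{e\in J_\sigma}\xi_ez_e/\sqrt{a_e}$. Every subset of $J_\sigma$ occurs as a support, so (2) shows that the expected maximum is at least $\frac12\sum_{e\in J_\sigma}a_e^{-1/2}$.

Put $z^\xi=\sum_\sigma\sigma z^{\sigma,\xi}/(2\lambda)$. Then $|z_f^\xi|\le\sum_{\sigma\le\lambda a_f}\sigma/(2\lambda)\le a_f$. On $J_\sigma$ only the term $\sigma$ contributes, and $\sigma>a_e/2$ there. This gives the stated expectation. ∎

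### B.4 Lower Bound

Let $x$ maximize $\Phi$ over the set $\mathcal X'$ of unit flows with $w^\top x\le B/(2T)$. Mixing with $u^0$ shows that $\Phi(x)\ge\Phi^*/2$. For each path $u$, the flow $u'=u/(2c)+(1-1/(2c))u^0$ lies in $\mathcal X'$.

We first check that $x>0$. Otherwise some path $u$ has a first edge $e$ with $x_e=0$, and the tail of $e$ carries positive flow. Move $x$ toward $u'$ by a fraction $\varepsilon$. The term $\sqrt{x_e}$ gains at least $\sqrt{\varepsilon/(2c)}$. The remaining terms at the tail lose $O(\varepsilon)$, and so does every other $\Phi_v$, by concavity and nonnegativity. This contradicts optimality.

For $e\in\mathrm{out}(v)$, the derivative $\partial_e\Phi(x)=\frac12(x_e^{-1/2}-x_v^{-1/2})$ is nonnegative. On light edges it is at least $1/(8\sqrt{x_e})$. Optimality and homogeneity give $\nabla\Phi(x)^\top u'\le\nabla\Phi(x)^\top x=\Phi(x)/2$. Hence
$$\sum_{e\in\mathcal L(x)}u_e/\sqrt{x_e}\le8c\,\Phi(x)\qquad\text{for every path }u.\tag{6}$$

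Give weight $\sqrt{x_e}$ to each light edge and $8\sqrt{x_e}$ to each heavy edge. Let $\mathcal T$ be a spanning tree of maximum weight. By comparison with the heavy tree and (1), the edges outside $\mathcal T$ have total weight at most $4\Phi(x)$. The heavy edges among them thus have $\sum\sqrt{x_e}\le\Phi(x)/2$. By the right inequality in (1), the set $J=\mathcal L(x)\setminus\mathcal T$ satisfies
$$\sum_{e\in J}\sqrt{x_e}\ge\Phi(x)/2.$$

Since $\mathcal T$ has maximum weight, every edge $f$ on the fundamental cycle of $e\in J$ has $64x_f\ge x_e$. Apply Lemma 9 to the incidence matrix with $I=\mathcal T$, $a=x$ and $\lambda=64$. The vectors $y^\xi=x+z^\xi$ are unit flows with $0\le y^\xi\le2x$, so they lie in $\mathcal X$.

Now apply Lemma 8 with $\chi_e(u)=u_e$ and $\kappa=1/512$. By (6) we may take $M=8c\,\Phi(x)$. This gives $R^*(T)=\Omega(\min\{\Phi^*\sqrt T,T/c\})$.

For the last two sentences of the theorem, note that $R^*(T)\le T$. The average of two distinct paths has $\Phi\ge\sqrt2-1$, so mixing with $u^0$ gives $\Phi^*\ge(\sqrt2-1)/c$. This absorbs the term $\sqrt c$. ∎

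## Appendix C. Proof of Theorem 2

By Lemma 1, we may ignore the budget. Here $\mathbb E_t$ conditions on the past and on $r_t$.

Average one path through each edge and mix the result with $u^0$. This gives $x^\circ\in\mathcal X$ with all entries at least $1/(cE)$. For $y\in\mathcal X$, the point $y'=(1-1/T)y+x^\circ/T$ lies in $\mathcal X_0$, and $R(T,y)\le R(T,y')+1$.

**Stability.** Put $\gamma_t=\hat l_t+b_t$. We have $\sum_e\zeta_{t,e}^2\le2D$, $\sum_e\nu_{t,e}\le D$ and $x_{t,e}b_{t,e}\le\beta(\zeta_{t,e}^2+\nu_{t,e})^{1/2}$. The vector $(x_{t,e}\gamma_{t,e})_e$ therefore has Euclidean norm at most $(1+\beta)\sqrt{3D}<\Lambda/10$.

Let $x=x_t+z\in\mathcal X_0$ and $\rho_e=z_e/x_{t,e}$, and suppose that $\|\rho\|_2\le1/2$. The optimality of $x_t$, Lemma 6(b) and the bound $\ln(1+\rho_e)\le\rho_e-\rho_e^2/5$ give
$$F_{t+1}(x)-F_{t+1}(x_t)\le\gamma_t^\top z-\frac{\sqrt T}{100}N_{x_t}(z)-\frac\Lambda5\|\rho\|_2^2.\tag{7}$$
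The right side is negative when $\|\rho\|_2=1/2$. By concavity, the maximizer $x_{t+1}$ has $\|\rho\|_2<1/2$.

At $x=x_{t+1}$ we thus have $b_t^\top z\le b_t^\top x_t/2$ and $\hat l_t^\top z\le\min\{\|g_t\|_{x_t}N_{x_t}(z)^{1/2},\sqrt D\}$. Hence (7) is at most $Y_t+b_t^\top x_t/2$, where
$$Y_t=\min\big\{25\|g_t\|_{x_t}^2/\sqrt T,\ \sqrt D\big\}.$$
Lemma 7 gives $\mathbb E_tY_t\le1200\,\Phi^*/\sqrt T$. Telescoping the right side of $F_{T+1}(y')\le F_{T+1}(x_{T+1})$ now yields
$$\sum_t\gamma_t^\top(y'-x_t)\le\Phi^*\sqrt T+\Lambda E\ln(cET)+\sum_tY_t+\frac12\sum_tb_t^\top x_t.\tag{8}$$
For $\beta=0$, take expectations and use Lemma 3. This proves the first claim.

**Estimation error.** Now let $\beta=\sqrt{5L}$. Since $W_{T,e}\le1+2T(cET)^2$, we have $\ln W_{T,e}\le3L$. By Lemma 5(b) and a union bound, with probability at least $1-\delta$ every edge satisfies
$$\sum_t(\mathbb E_t\hat l_{t,e}-\hat l_{t,e})\le\beta\sqrt{W_{T,e}}=\beta+\sum_tb_{t,e}.$$
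Multiply by $y'_e\ge0$ and sum over $e$. Lemma 3, including the identity $\hat l_t^\top x_t=0$, then gives simultaneously for all $y$
$$\sum_t\big(r_t(y')-r_t(x_t)\big)\le\sum_t\gamma_t^\top(y'-x_t)+\sum_tb_t^\top x_t+\beta D.\tag{9}$$

**Cost of the bonus.** By the definition of $W_{t,e}$,
$$x_{t,e}b_{t,e}\le\beta\sqrt{\zeta_{t,e}^2+\nu_{t,e}}\ \sqrt{(W_{t,e}-W_{t-1,e})/W_{t,e}}.$$
The ratios under the last root sum to at most $\ln W_{T,e}\le3L$. By Lemma 5(a), with probability at least $1-\delta$ all edges satisfy $\sum_t\zeta_{t,e}^2\le2\sum_t\nu_{t,e}+L$. Cauchy–Schwarz then gives
$$\sum_tb_t^\top x_t\le\beta\sqrt{3L}\sum_e\Big(3\sum_t\nu_{t,e}+L\Big)^{1/2}.$$

The function $\nu_e(x)=x_e-x_e^2/x_v$ is concave, so $\sum_t\nu_{t,e}\le T\nu_e(\bar x)$ for the average flow $\bar x\in\mathcal X$. For a light edge of $\bar x$, we have $\nu_e(\bar x)\le\bar x_e$. For a heavy edge, $\nu_e(\bar x)$ is at most the total light flow leaving its tail. By (1), $\sum_e\sqrt{\nu_e(\bar x)}\le8\Phi^*$, and so
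$$\sum_tb_t^\top x_t=O(\Phi^*L\sqrt T+EL^{3/2}).$$

Finally, Lemma 5(a) gives $\sum_tY_t=O(\Phi^*\sqrt T+\sqrt D\,L)$, and the Azuma–Hoeffding inequality gives $\sum_t(r_t(x_t)-r_t(u_t))=O(\sqrt{TL})$. Each holds with probability at least $1-\delta$. Combining these bounds with (8) and (9) proves the second claim. ∎

## Appendix D. Proof of Theorem 3

**Upper bound.** Fix a prior as in Lemma 2. Given $y$, draw $u^*\in\mathcal S$ with mean $y$, independently of everything else. Replacing $y$ by $u^*$ leaves the expected regret unchanged. The learner draws $u_t$ from the posterior law of $u^*$ given $(u_i,o_i)_{i<t}$. Its conditional mean is $\mathbb E_ty\in\mathcal X$.

Let $x=\mathbb Eu^*$, and let $J$ attain $\Psi(x)$. Identify actions with their restrictions to $J$. Rewards remain affine in these coordinates, and we write $l_t$ for their linear parts. Number $J$ so that the prior entropies $\mathsf h_i=\mathsf H(u_i^*)$ are nonincreasing, and put $\mathsf h_i=0$ for $i>|J|$.

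For $j\ge0$, let $Z_j=(u_i^*)_{i\ge2^j}$. In round $t$, define
$$\Delta_j=\mathbb E_t[u^*\mid Z_j]-\mathbb E_t[u^*\mid Z_{j+1}],\qquad \phi_j=\mathbb E_t[l_t\mid Z_j]-\mathbb E_tl_t.$$
The $\Delta_j$ are orthogonal martingale differences that sum to $u^*-\mathbb E_tu^*$. The expected regret of the round is therefore $\sum_j\mathbb E_t[\phi_j^\top\Delta_j]$.

The vector $\Delta_j$ vanishes at indices $i\ge2^{j+1}$. Thus $\Sigma_j=\mathbb E_t\Delta_j\Delta_j^\top$ has rank below $2^{j+1}$, and $\Sigma_j\preceq\operatorname{Cov}_t(u^*)=\operatorname{Cov}_t(u_t)$. Cauchy–Schwarz with respect to $\Sigma_j$ and its pseudoinverse gives
$$\big(\mathbb E_t[\phi_j^\top\Delta_j]\big)^2\le2^{j+1}\,\mathbb E_t[\phi_j^\top\operatorname{Cov}_t(u_t)\phi_j].$$

Let $f_j=\mathbb E_t[r_t\mid Z_j]-\mathbb E_tr_t$, an affine function with linear part $\phi_j$. Since $u_t$ is conditionally independent of $(Z_j,r_t)$, Pinsker's inequality bounds the conditional mutual information as
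$$\mathsf I_t(Z_j;u_t,o_t)\ge\tfrac2{25}\,\mathbb E_t[f_j(u_t)^2]\ge\tfrac2{25}\,\mathbb E_t[\phi_j^\top\operatorname{Cov}_t(u_t)\phi_j].$$
Summing over rounds with Cauchy–Schwarz and the chain rule yields
$$\mathbb ER(T,y)\le5\sqrt T\sum_j\sqrt{2^j\,\mathsf H(Z_j)}.$$
Subadditivity gives $\mathsf H(Z_j)\le\sum_{k\ge j}2^k\mathsf h_{2^k}$. Hence
$$\sum_j\sqrt{2^j\,\mathsf H(Z_j)}\le\sum_k\sqrt{2^k\mathsf h_{2^k}}\sum_{j\le k}2^{j/2}\le\frac72\sum_k2^k\sqrt{\mathsf h_{2^k}}\le7\sum_i\sqrt{\mathsf h_i}.$$

With $a_i=\min\{x_i,1-x_i\}$, we have $\mathsf h_i\le a_i(1+\ln(1/a_i))$. This is at most $2x_i(1-x_i)(1+4\ln E)$ if $a_i\ge E^{-4}$, and at most $2E^{-2}$ otherwise. So $\sum_i\sqrt{\mathsf h_i}=O(\Psi^*\sqrt{\ln(2E)}+1)$, and Lemma 2 gives the upper bound.

**Lower bound.** Delete the coordinates that are constant on $\mathcal S$. This preserves both classes and changes neither $\Psi^*$ nor the consumptions. In the downward-closed case, take $u^0=0$.

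Let $x^*$ attain $\Psi^*$. Let $x^\circ$ be an average of $2E$ actions among which every coordinate takes both values. Put
$$x=\frac14x^*+\frac1{4c}x^\circ+\Big(\frac34-\frac1{4c}\Big)u^0,\qquad a_e=\min\{x_e,1-x_e\}.$$
Then $\Psi(x)\ge\Psi^*/4$, $w^\top x\le B/(2T)$ and $a_e\ge1/(8cE)$. Choose $\chi_e$ so that $\chi_e(x)=a_e$, taking $\chi_e(u)=u_e$ in case of a tie.

In Lemma 8 we may take $M=E\sqrt{8cE}\le3\sqrt T$. Every determining set $J$ has $\sum_{e\in J}\sqrt{a_e}\ge\Psi(x)$. It thus suffices to find comparators for one determining set, with a universal $\kappa$.

If $\mathcal S$ is downward closed, then $2x\in\mathcal X$ and $a=x$. Every nonnegative vector below $2x$ also lies in $\mathcal X$. Take $J=\mathcal E$ and $y_e^\xi=(1+\xi_e)x_e$, which gives $\kappa=1$.

In the totally unimodular case, let $I$ be a column basis of maximum $a$-weight. Its complement $J$ is determining, and by basis exchange Lemma 9 applies with $\lambda=1$. Obtain $\xi'$ from $\xi$ by reversing the signs at which $\chi_e(u)=1-u_e$, and put $y^\xi=x+z^{\xi'}$. Then $Ay^\xi=b$, $y^\xi\in[0,1]^{\mathcal E}$ and $y^\xi\le2x$. The Hoffman–Kruskal theorem gives $y^\xi\in\mathcal X$, so Lemma 8 applies with $\kappa=1/8$. ∎
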